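# Type II Error Exponents of Invariance-based Tests with Finitely Many Sign Flips

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the Type II error of a level-$\alpha$ sign-flip test of the global null in linear regression can be when the test uses a fixed number $R$ of flips. Let $L=\lfloor\alpha(R+1)\rfloor\ge1$. For Gaussian designs and errors with $p/n\to\gamma\in(0,1)$, we find the optimal exponent of the Type II error, averaged over signal directions, at every fixed signal-to-noise ratio. The lower bound covers every statistic and every choice of flips, including flips tuned to the design. Walsh flips with the least-squares statistic attain it. As the signal grows, the best average and worst-case exponents, relative to that of the $F$-test, both tend to $(\sqrt L-\sqrt{\gamma/(1-\gamma)})_+^2/(L+1)$. This ratio vanishes when $\gamma\ge L/(L+1)$. The main step is a spectral inequality of Alon–Boppana type that holds for all flips at once. For independent uniform flips and any full-rank design, we also give finite-sample bounds on the minimax error under Gaussian noise. They agree up to a factor $e^{o(n)}$ when $p=o(n)$ and the signal-to-noise ratio is fixed.

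## 1 Introduction

We work with the linear model
$$
y=X\beta+\varepsilon, \tag{1}
$$
where $X\in\mathbb R^{n\times p}$ has rank $p<n$, and with the global null hypothesis $H_0:\beta=0$. If sign changes preserve the law of $\varepsilon$, then $H_0$ can be tested exactly by comparing a statistic with its values on $R$ randomly flipped copies of $y$.

Guo and Toulis (2023) analyzed this test, their Procedure 1, with $R$ fixed. Take a design with bounded entries and singular values of order $\sqrt n$, and independent symmetric sub-Gaussian errors. Their Theorem 3 then bounds the Type II error by
$$
O(p)\,e^{-cn/p^2}+O(n)\exp\big\{-c\sqrt{n/p}\,\min(\|\beta\|,\|\beta\|^{2/3})\big\}. \tag{2}
$$
The first term does not decrease with the signal, and it is vacuous once $p$ exceeds $\sqrt n$. The second decays much more slowly than a Gaussian tail. We ask for the best bound that any test with $R$ flips could satisfy.

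### 1.1 Overview of Approach and Results

A test with $R$ flips is a guessing game. One of $R+1$ sign matrices is secretly applied to $y$, the analyst names $L=\lfloor\alpha(R+1)\rfloor$ candidates, and $H_0$ is rejected if the secret matrix is among them. Each sign matrix carries the column space of $X$ to a new subspace. The analyst can be misled when $L+1$ of these subspaces nearly share a direction. We show that, for a Gaussian design, no choice of flips separates them better than freely independent subspaces are separated.

**Results for optimally chosen flips.** Suppose that the design and errors are standard Gaussian, $p/n\to\gamma\in(0,1)$, and $\|X\beta\|^2=sn$. Put
$$
\Delta=\frac{\big(\sqrt{L(1-\gamma)}-\sqrt\gamma\,\big)_+^2}{L+1}. \tag{3}
$$

(i) The smallest Type II error, averaged over the direction of $X\beta$, is $e^{-n\Gamma(s)+o_P(n)}$ for an explicit function $\Gamma$. One fixed set of flips attains this exponent for every $s$ (Theorem 3, our main result).

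(ii) As $s\to\infty$, the best average and worst-case exponents are both $\Delta s/2+o(s)$ (Corollary 1). The $F$-test has exponent $(1-\gamma)s/2+o(s)$. The relative loss is therefore of order $L^{-1/2}$ for strong signals. For weak signals, the relative loss in the average exponent is only $1/(L+1)$.

**Results for arbitrary designs.**

(iii) For independent uniform flips, we determine the minimax Type II error under Gaussian noise up to a factor $e^{o(n)}$, when $p=o(n)$ and $\|X\beta\|^2\asymp n$. A floor like the first term of (2) is unavoidable for these flips (Theorem 1).

(iv) Fixed flips remove the floor if they have a spectral gap. If $p>nL/(L+1)$, every fixed set of flips misses some arbitrarily strong signals with probability bounded away from zero (Theorem 2).

### 1.2 Related Work

The power lost to a finite number of Monte Carlo draws was studied by Dwass (1957) and Jöckel (1986). Cha et al. (2026) show that power need not be monotone in that number. Dobriban (2022) and Guo and Toulis (2023) establish consistency and minimax detection rates with finitely many transformations. Our results concern the error exponent, which detection rates do not determine.

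Koning and Hemerik (2024) proposed replacing random flips by a well-chosen subgroup, and Koning (2024) showed that a small subgroup can outperform the full group. Our Walsh flips are of the orthogonal kind used there. What we add is a limit on all choices of flips in high-dimensional regression, and the proof that Walsh flips reach it. The device that makes an arbitrary set of transformations valid is taken from Hemerik and Goeman (2018) and Ramdas et al. (2023).

**List decoding.** The guessing game is list decoding with $R+1$ codewords and list size $L$. For a known signal and a random code, the error exponent is classical (Gallager, 1968; Merhav, 2014). Theorem 1(a) is a finite-sample form of that result. An unknown $\beta$ turns the codewords into subspaces, as in noncoherent communication (Hochwald and Marzetta, 2000). We know of no earlier result that gives the optimal exponent for flipped copies of a random subspace of proportional dimension.

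**Spectral methods.** The number $1-\Delta$ is the spectral edge of an average of free projections, a relative of the bound of Kesten (1959). Theorem 4 plays the role that the Alon–Boppana bound plays for regular graphs (Nilli, 1991). Its proof updates a resolvent one vector at a time, as in Batson, Spielman and Srivastava (2012). The phase transition in $\Gamma$ is of the kind known for spherical integrals (Guionnet and Maïda, 2005).

## 2 Tests with Finitely Many Flips

### 2.1 A General Exact Test

A *flip* is a diagonal matrix with diagonal entries $\pm1$. Throughout, we assume that $G\varepsilon$ and $\varepsilon$ have the same law given $X$, for every flip $G$. Fix $R$ and $\alpha\in(0,1)$ with $L=\lfloor\alpha(R+1)\rfloor\ge1$, and write $m=L+1$.

**Procedure A: a general test of $H_0$ with $R$ flips.**

1. Choose flips $G_0,\dots,G_R$. They may be random and may depend on $X$, but not on $y$.
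2. Draw $J$ uniformly from $\{0,\dots,R\}$, and set $w=G_Jy$.
3. Using only $w$, $X$ and the flips, choose a set $\mathcal L$ of at most $L$ indices. Reject, $\psi=1$, if $J\in\mathcal L$.

Under $H_0$, the vector $w$ is independent of $J$ given $X$ and the flips. The level is therefore at most $L/(R+1)\le\alpha$.

A statistic $t$ defines the *ranking rule*: $j\in\mathcal L$ if fewer than $L$ indices $r\ne j$ satisfy $t(G_rw,X)\ge t(G_jw,X)$. This rule compares $t(y,X)$ with the $R$ values $t(G_rG_Jy,X)$, $r\neq J$.

With independent uniform flips, the ranking rule is Procedure 1 of Guo and Toulis (2023), with ties counted against rejection. We call it the *Monte Carlo test*. If the flips form a group, the decision does not depend on $J$, and we obtain a *subgroup test*.

### 2.2 Setup

Let $V$ be the column space of $X$ and $P$ the orthogonal projection onto it. The *least-squares rule* ranks by $t(y,X)=\|Py\|^2$. This is the ridge statistic of Guo and Toulis with zero penalty.

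Let $(h_{rj})_{0\le r,j<N}$ be a Sylvester–Hadamard matrix of fixed order $N\ge R+1$. The *Walsh flips* have entries $(G_r)_{ii}=h_{r,\,i\bmod N}$, and they form a group if $N=R+1$. The *Walsh test* uses these flips with the least-squares rule.

We write $\mathbb E_{X,\beta}(1-\psi)$ for the Type II error given $X$, and normalize the noise scale to one. *Gaussian errors* means $\varepsilon\sim\mathcal N(0,I_n)$ given $X$. *Sub-Gaussian errors* means that, given $X$, the errors are independent and $\mathbb Ee^{a\varepsilon_i}\le e^{a^2/2}$ for all $a$.

## 3 Power Analysis

### 3.1 Nonasymptotic Results

In this subsection $X$ is any fixed matrix of rank $p$. Let $\bar g$ be the mean of $m$ independent uniform signs, and define
$$
E_L(a)=-\log\mathbb E\,e^{-a^2(1-\bar g^2)/2},\qquad
\mathcal E_X(d)=\min_{\mu\in V,\ \|\mu\|=d}\ \sum_{i=1}^nE_L(\mu_i).
$$

**Theorem 1 (Random flips).** *Let $\psi$ be the Monte Carlo test and let $d>0$.*

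*(a) For Gaussian errors and every statistic,*
$$
\sup_{\|X\beta\|=d}\mathbb E_{X,\beta}(1-\psi)\ge\max\Big\{2^{-nL},\ \frac{e^{-\mathcal E_X(d)-2md}}{R+1}\Big\}.
$$

*(b) For sub-Gaussian errors and the least-squares rule,*
$$
\sup_{\|X\beta\|=d}\mathbb E_{X,\beta}(1-\psi)\le\binom RL\exp\Big\{-\mathcal E_X(d)+3Lp+\frac{Lp}2\log\Big(1+\frac{d^2}p\Big)\Big\}.
$$

*Remarks.* If $p=o(n)$ and $d^2\asymp n$, both remainders in the exponents are $o(n)$. The bound (2) can then be replaced by $e^{-\mathcal E_X(d)+o(n)}$, and no statistic does better in the worst case. The function $E_L$ is Gallager's function for the binary-input Gaussian channel. It behaves like $La^2/(2m)$ near zero and increases to $L\log2$. The saturation comes from rare draws in which $m$ flips nearly coincide. ∎

Fixing the flips avoids such draws. For $T\subset\{0,\dots,R\}$ with $|T|=m$, let
$$
M_T=\frac1m\sum_{r\in T}G_rPG_r,\qquad\Delta_n=1-\max_T\|M_T\|.
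$$

**Theorem 2 (Fixed flips).** *Suppose that the flips are nonrandom given $X$.*

*(a) The least-squares rule rejects whenever $\|Py\|^2>(1-\Delta_n)\|y\|^2$. For sub-Gaussian errors and every $\beta$,*
$$
\mathbb E_{X,\beta}(1-\psi)\le\exp\Big\{-\tfrac12\big(\sqrt{\Delta_n}\,\|X\beta\|-\sqrt n\big)_+^2\Big\}.
$$

*(b) If $p>nL/(L+1)$, then for every rule, every sign-symmetric error law and every $d>0$,*
$$
\sup_{\|X\beta\|=d}\mathbb E_{X,\beta}(1-\psi)\ge\frac1{m(R+1)}.
$$
*For a subgroup test, the right side improves to $1/m$.*

*Remarks.* When $\Delta_n>0$, part (a) has no floor and its exponent is quadratic in the signal. Part (b) limits the use of small subgroups. For example, if $L=1$ and $p>n/2$, some arbitrarily strong signals are missed at least half the time. ∎

### 3.2 Asymptotic Results

We now optimize over both the flips and the rule.

**Assumption 1.** *The entries of $X$ are independent $\mathcal N(0,1)$, and $p/n\to\gamma\in(0,1)$.*

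Let $\operatorname{Avg}_X(\psi,s)$ be the mean of $\mathbb E_{X,\beta}(1-\psi)$ when $X\beta$ is uniform on the sphere of radius $\sqrt{sn}$ in $V$. This is the classical average-power criterion of Wald (1942). Under Assumption 1, the uniform law on such a sphere is also the law of $X\beta$ for a fixed $\beta\neq0$, given $V$ and $\|X\beta\|$.

To state the exponent, define for $u>0$
$$
\chi(u)=\frac{(1+u)(m\gamma+u)}{u(m+u)}=1+\frac\gamma u-\frac{L(1-\gamma)}{m+u}.
$$
Let $u_*=m\sqrt\gamma/(\sqrt{L(1-\gamma)}-\sqrt\gamma)_+\in(0,\infty]$. Differentiation shows that $\chi$ decreases strictly on $(0,u_*)$, from $\infty$ to its infimum $1-\Delta$, with $\Delta$ as in (3). For $z>1-\Delta$, let $u(z)\in(0,u_*)$ solve $\chi(u)=z$. Put
$$
\Psi(z)=\int_z^\infty\frac{u(x)}x\,dx=\log(1+u)+m\gamma\log\Big(1+\frac u{m\gamma}\Big)-m\log\Big(1+\frac um\Big),\qquad u=u(z),
$$
and
$$
\Gamma(s)=\frac12\sup_{z>1-\Delta}\Big\{s(1-z)+\gamma\log\frac{esz}\gamma-\Psi(z)\Big\}. \tag{4}
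$$

**Theorem 3 (Optimal exponent).** *Suppose that Assumption 1 holds and the errors are Gaussian. For fixed $R$, $L$ and $s>0$,*
$$
-\frac1n\log\inf_\psi\operatorname{Avg}_X(\psi,s)\longrightarrow\Gamma(s)\quad\text{in probability},
$$
*where the infimum is over all instances of Procedure A. The Walsh test has the same limit.*

*Remarks.* (a) Tuning the flips to $X$ does not improve the exponent. The lower bound also holds if Procedure A may use signed permutation matrices, so it covers permutation tests.

(b) The exponent $\Gamma_F$ of the $F$-test is given by (4) with $\Delta$ replaced by $1-\gamma$ and $\Psi(z)$ by $-\log(1-\gamma/z)$. We show in Appendix C that
$$
\lim_{s\to0}\frac{\Gamma(s)}{\Gamma_F(s)}=\frac L{L+1},\qquad
\lim_{s\to\infty}\frac{\Gamma(s)}{\Gamma_F(s)}=\frac{\big(\sqrt L-\sqrt{\gamma/(1-\gamma)}\big)_+^2}{L+1}. \tag{5}
$$
The table evaluates these limits at $\alpha=0.05$. Guo and Toulis use $R=2000$ in their global-null simulations.

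| $R$ | $L$ | $s\to0$ | $s\to\infty$, $\gamma=0.1$ | $s\to\infty$, $\gamma=0.5$ | $s\to\infty$, $\gamma=0.9$ |
|---|---|---|---|---|---|
| 19 | 1 | 0.500 | 0.222 | 0 | 0 |
| 199 | 10 | 0.909 | 0.728 | 0.425 | 0.002 |
| 2000 | 100 | 0.990 | 0.925 | 0.802 | 0.485 |

(c) If $\Delta>0$, there is a transition at $s_*=(\gamma+u_*)/(1-\Delta)$. For $s\ge s_*$, the supremum in (4) is reached at the edge $z=1-\Delta$, and $\Gamma(s)=\frac12(\Delta s+\gamma\log s)+\text{const}$.

(d) Some assumption on the design is needed. If each row of $X$ is repeated $N$ times consecutively, the Walsh flips make the spaces $G_rV$ mutually orthogonal. Then $\Delta_n=L/(L+1)>\Delta$, and Theorem 2(a) beats $\Gamma(s)$ for large $s$. ∎

The lower bound in Theorem 3 rests on the next result. Let $\mathcal M_n$ be the set of all matrices
$$
M=\sum_{r=0}^L\pi_r\,G_rPG_r^\top,
$$
where $\pi$ is a probability vector and the $G_r$ are signed permutation matrices. Let $\mathcal K$ be the set of all weak subsequential limits of empirical spectral distributions of matrices $M_n\in\mathcal M_n$. Each $\nu\in\mathcal K$ is a law on $[0,1]$ with mean $\gamma$. Write $x_\nu$ for the right endpoint of its support, and put
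$$
u_\nu(x)=\int\frac\lambda{x-\lambda}\,\nu(d\lambda),\qquad x>x_\nu.
$$

**Theorem 4 (Spectral barrier).** *Under Assumption 1, almost surely, every $\nu\in\mathcal K$ satisfies $x\ge\chi(u_\nu(x))$ for all $x>x_\nu$. Consequently, $x_\nu\ge1-\Delta$, and $u_\nu(x)\ge u(x)$ for all $x>x_\nu$.*

*Remarks.* Equality holds for the average of $m$ free projections of trace $\gamma$. The transformations in the theorem may be chosen after seeing $X$. This is possible because a violation has probability $e^{-cn^2}$, while there are only $e^{O(n\log n)}$ choices. ∎

### 3.3 Minimax Optimality for Strong Signals

Let $\operatorname{Max}_X(\psi,s)=\sup\{\mathbb E_{X,\beta}(1-\psi):\|X\beta\|^2\ge sn\}$.

**Corollary 1.** *Under the conditions of Theorem 3, for every fixed $s\ge1$,*
$$
\frac{(\sqrt{\Delta s}-1)_+^2}2-o_P(1)\le-\frac1n\log\inf_\psi\operatorname{Max}_X(\psi,s)\le\frac{\Delta s+\gamma\log(es/\gamma)}2+o_P(1).
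$$
*The Walsh test achieves the left side for all sub-Gaussian errors.*

*Remarks.* If $\gamma<L/(L+1)$, the exponent can be made quadratic in $\|X\beta\|$, and $\Delta/2$ is the best leading coefficient. If $\gamma\ge L/(L+1)$, the exponent grows at most logarithmically in $s$, even for randomized flips. ∎

## 4 Concluding Remarks

A fixed number of flips suffices for optimal detection rates, but it limits the error exponent. In the setting of Theorem 3, retaining a fraction $1-\eta$ of the strong-signal exponent of the $F$-test requires $R\sim4\gamma/\{\alpha(1-\gamma)\eta^2\}$ flips as $\eta\to0$.

Two questions remain open when $p/n\to\gamma>0$. We have not found the exact worst-case exponent at finite $s$, although Theorem 3 bounds it from above. Nor have we found the exact exponent of the Monte Carlo test, which is at most $\min\{\Gamma(s),L\log2\}$.

# Appendix

## A Proofs of Theorems 1 and 2

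### A.1 Notation and Preliminaries

Write $\mu=X\beta$ and $P_r=G_rPG_r^\top$, and let $\phi$ be the standard normal density on $\mathbb R^n$.

Fix the flips, and suppose that $w$ has density $q_r$ given $J=r$. Every set $\mathcal L$ omits one of $0,\dots,L$, so
$$
\mathbb P(\psi=0)=\frac1{R+1}\int\sum_{r\notin\mathcal L(w)}q_r(w)\,dw\ge\frac1{R+1}\int\min_{0\le r\le L}q_r(w)\,dw. \tag{6}
$$
Under the least-squares rule, an omitted index $j$ minimizes $\|P_rw\|$ over some set $T\ni j$ of size $m$. Hence
$$
j\notin\mathcal L\quad\Longrightarrow\quad\|P_jw\|^2\le\max_Tw^\top M_Tw. \tag{7}
$$

### A.2 Proof of Theorem 1

*Lower bound.* The test accepts if $L$ specified comparison flips equal the identity. This has probability $2^{-nL}$.

For the other bound, let $\mu$ attain $\mathcal E_X(d)$, and let $\bar G=m^{-1}\sum_{r=0}^LG_r$ have diagonal entries $\bar g_i$. With $q_r(w)=\phi(w-G_r\mu)$,
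$$
\prod_{r=0}^Lq_r(w)^{1/m}=\phi(w-\bar G\mu)\,e^{-\sum_iY_i},\qquad Y_i=\mu_i^2(1-\bar g_i^2)/2.
$$
Averaging over the flips and integrating over $w$ gives total mass $e^{-\mathcal E_X(d)}$. Let $\tilde{\mathbb E}$ be expectation under the normalized measure, and put $D_r=\langle(G_r-\bar G)\mu,w\rangle$. By (6) and Jensen's inequality,
$$
(R+1)\,\mathbb P(\psi=0)\ge e^{-\mathcal E_X(d)}\,\tilde{\mathbb E}e^{\min_rD_r}\ge\exp\big\{-\mathcal E_X(d)+\tilde{\mathbb E}\min_rD_r\big\}.
$$

Under $\tilde{\mathbb E}$, the coordinates $i$ are independent and the indices $r$ are exchangeable. Each $D_r$ is therefore a sum of independent centered terms. Nonnegativity of relative entropy gives $\tilde{\mathbb E}Y_i\le E_L(\mu_i)\le L\log2$. Given the flips, $w_i$ has second moment at most $1+\mu_i^2$. Thus
$$
\sum_{r=0}^L\tilde{\mathbb E}D_r^2=m\sum_i\mu_i^2\,\tilde{\mathbb E}[(1-\bar g_i^2)w_i^2]\le m\sum_i\mu_i^2(1+2\tilde{\mathbb E}Y_i)\le2m^2d^2.
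$$
It follows that $\tilde{\mathbb E}\min_rD_r\ge-2md$, which proves (a).

*Upper bound.* Let $\delta^2=p/(p+d^2)$. Take a $\delta d$-net of the sphere of radius $d$ in $V$, with at most $(3/\delta)^p$ points.

By symmetry we may condition on $J=0$. At the cost of a factor $\binom RL$, it suffices to treat the event that $\|PG_rw\|\ge\|PG_0w\|$ for $r=1,\dots,L$. On this event there are net points $\mu_1,\dots,\mu_L$ with
$$
\langle G_r\mu_r,w\rangle\ge(1-\delta^2/2)\,d\,\|PG_rw\|\ge(1-\delta^2/2)\langle G_0\mu,w\rangle.
$$

Fix any $L$ net points and set $\mu_0=\mu$. Define
$$
\bar\mu=\frac1m\sum_{r=0}^LG_r\mu_r,\qquad\xi=\bar\mu-G_0\mu+\frac{L\delta^2}{2m}G_0\mu.
$$
The preceding $L$ inequalities imply $\langle\xi,w\rangle\ge0$. Given the flips, this has probability at most
$$
\mathbb Ee^{\langle\xi,w\rangle}\le\exp\big\{\tfrac12(\|\xi+G_0\mu\|^2-d^2)\big\}\le\exp\big\{\tfrac12(\|\bar\mu\|^2-d^2)+\delta^2d^2\big\},
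$$
where the last step uses $\|\bar\mu\|\le d$.

To average over the flips, let $Z\sim\mathcal N(0,I_n)$ and $F_r(Z)=\mathbb E_Ge^{\langle G\mu_r,Z\rangle/m}$ for a uniform flip $G$. Hölder's inequality gives
$$
\mathbb Ee^{\|\bar\mu\|^2/2}=\mathbb E\prod_{r=0}^LF_r(Z)\le\prod_{r=0}^L\big(\mathbb EF_r(Z)^m\big)^{1/m}=\prod_{r=0}^L\big(\mathbb Ee^{\|\bar G\mu_r\|^2/2}\big)^{1/m}\le e^{d^2/2-\mathcal E_X(d)}.
$$
Sum over the at most $(3/\delta)^{Lp}$ choices of net points and use $\delta^2d^2\le p$ to obtain (b). ∎

### A.3 Proof of Theorem 2

*Part (a).* We have $\|P_Jw\|=\|Py\|$ and $\|w\|=\|y\|$. By (7), acceptance implies $\|Py\|^2\le(1-\Delta_n)\|y\|^2$. In that case,
$$
\|\varepsilon\|^2=\|y-\mu\|^2\ge\|y\|^2-2\sqrt{1-\Delta_n}\,\|y\|\|\mu\|+\|\mu\|^2\ge\Delta_n\|\mu\|^2.
$$
For $0\le\theta<1$ and an independent $Z\sim\mathcal N(0,I_n)$,
$$
\mathbb Ee^{\theta\|\varepsilon\|^2/2}=\mathbb Ee^{\sqrt\theta\langle Z,\varepsilon\rangle}\le\mathbb Ee^{\theta\|Z\|^2/2}=(1-\theta)^{-n/2}.
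$$
For $a\ge1$, the choice $\theta=1-a^{-2}$ yields
$$
\mathbb P(\|\varepsilon\|\ge a\sqrt n)\le e^{-n(a^2-1-2\log a)/2}\le e^{-n(a-1)^2/2},
$$
which proves (a).

*Part (b).* The spaces $G_0V,\dots,G_LV$ have total codimension $m(n-p)<n$. They therefore share a vector $w_0$ of norm $d$. Put $\mu_r=G_rw_0\in V$.

Under the signal $\mu_r$ and given $J=r$, we have $w=w_0+G_r\varepsilon$. Its law does not depend on $r$. Since $\mathcal L$ omits one of $0,\dots,L$, one of these $m$ conditional acceptance probabilities is at least $1/m$. Multiplying by $\mathbb P(J=r)=1/(R+1)$ gives the bound. For a subgroup test the decision does not depend on $J$, so that factor is not needed. ∎

## B Proof of Theorem 4

For $M\in\mathcal M_n$ and a symmetric matrix $A\succ M$, define
$$
a=\frac{\operatorname{tr}[M(A-M)^{-1}]}p,\qquad b=\frac{\operatorname{tr}[(I-M)(A-M)^{-1}]}{n-p}.
$$
Fix $\eta\in(0,1)$ and $0<\delta<\min(\eta,\gamma)/10$. Constants $C$ depend only on $\eta,\gamma,m$. Positive constants $c,c_1$ may also depend on $\delta$.

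*Step 1: one choice of transformations.* Fix $A$, $\pi$ and the $G_r$, all nonrandom. We claim that, for large $n$,
$$
\mathbb P\Big(A-M\succeq\eta I,\quad b>\frac a{1+a/m}+C\delta\Big)\le e^{-cn^2}. \tag{8}
$$

Let $v_1,\dots,v_n$ be the columns of a Haar orthogonal matrix, and put $Q_k=\sum_{i\le k}v_iv_i^\top$. By rotation invariance we may take $P=Q_p$. Define
$$
M^{(k)}=\sum_r\pi_rG_rQ_kG_r^\top.
$$
Let $S_k=(A-M^{(k)})^{-1}$ if $A-M^{(k)}\succeq\eta I$, and let $S_k=0$ otherwise. The matrix $B_k=\sum_r\pi_rG_r^\top S_kG_r$ is a function of $Q_k$ and has norm at most $1/\eta$. Put
$$
a_k=v_k^\top B_kv_k,\qquad b_k=v_k^\top B_{k-1}v_k.
$$

We reveal the columns in both orders. Given $v_1,\dots,v_{k-1}$, the vector $v_k$ is uniform on the unit sphere of $\ker Q_{k-1}$. So $b_k$ has conditional mean
$$
\bar b_k=\frac{\operatorname{tr}[(I-M^{(k-1)})S_{k-1}]}{n-k+1}.
$$
Given $v_{k+1},\dots,v_n$, the matrix $Q_k$ is known and $v_k$ is uniform on the unit sphere of its range. So $a_k$ has conditional mean
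$$
\bar a_k=\frac{\operatorname{tr}[M^{(k)}S_k]}k.
$$

Let $j=\lceil\delta n\rceil$ and consider the indices $p-3j<k\le p$. Both spheres have dimension proportional to $n$, and both quadratic forms are $(2/\eta)$-Lipschitz on them. By concentration on the sphere, each of the events
$$
|b_k-\bar b_k|>\delta,\qquad|a_k-\bar a_k|>\delta
$$
has conditional probability at most $2e^{-c_1n}$.

The first event is determined by $v_1,\dots,v_k$, and the second by $v_k,\dots,v_n$. Conditioning successively in the appropriate order, the probability that at least $j$ events of a given kind occur is at most $2^{3j}(2e^{-c_1n})^j$. Outside an event of probability $e^{-cn^2}$, some index $k$ therefore avoids both.

Take such a $k$ and suppose that $A-M\succeq\eta I$. Since $M^{(k-1)}\preceq M^{(k)}\preceq M$, both $S_{k-1}$ and $S_k$ are the stated inverses. Let $U$ be the $n\times m$ matrix with columns $\sqrt{\pi_r}\,G_rv_k$, so that $M^{(k)}=M^{(k-1)}+UU^\top$. With $K=U^\top S_kU\succeq0$, the Woodbury identity gives
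$$
U^\top S_{k-1}U=K(I_m+K)^{-1}.
$$
Now $a_k=\operatorname{tr}K$, and $x\mapsto x/(1+x)$ is concave. Jensen's inequality for the $m$ eigenvalues of $K$ gives
$$
b_k=\operatorname{tr}[K(I_m+K)^{-1}]\le\frac{a_k}{1+a_k/m}.
$$

For $i\in\{k-1,k\}$, the matrices $M-M^{(i)}$ and $S_p-S_i$ have rank at most $3mj$. Their norms are at most $1$ and $1/\eta$, respectively. Hence $|\bar a_k-a|+|\bar b_k-b|\le C\delta$. Since $x\mapsto x/(1+x/m)$ is 1-Lipschitz on $[0,\infty)$, this proves (8).

*Step 2: all choices at once.* Consider
$$
A=xI+YY^\top,\qquad0\le x\le1/\eta,\quad Y\in\mathbb R^{n\times\lfloor\zeta n\rfloor},\quad\|Y\|\le1,
$$
where $\zeta>0$ will be small. The term $YY^\top$ will absorb outlying eigenvalues.

Take $\delta$-nets for $x$, for $\pi$ in the $\ell_1$ norm, and for $Y$ in operator norm. Together with the transformations, the number of choices is
$$
O(1)\,(2^nn!)^m(3/\delta)^{\zeta n^2}.
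$$
Choose $\zeta$ so that $\zeta\log(3/\delta)<c/2$. By the Borel–Cantelli lemma, almost surely none of the corresponding events in (8) occurs for large $n$.

Moving to a nearest net point changes $A-M$ by at most $4\delta<\eta$ in norm. If $A-M\succeq2\eta I$, it changes $a$ and $b$ by at most $C\delta$. Thus, almost surely, for large $n$, all $M\in\mathcal M_n$ and all $x,Y$ as above,
$$
A-M\succeq2\eta I\quad\Longrightarrow\quad b\le\frac a{1+a/m}+C\delta. \tag{9}
$$
We work on the event that this holds for all admissible rational $\eta$ and $\delta$.

*Step 3: passing to the limit.* Suppose that the spectral distributions of $M_n\in\mathcal M_n$ converge to $\nu$ along a subsequence, and let $x>x_\nu$. Choose $\eta$ with $x-2\eta>x_\nu$ and $x\le1/\eta$.

Only $o(n)$ eigenvalues of $M_n$ exceed $x-2\eta$. Let $YY^\top$ project onto their eigenspace, padding $Y$ with zero columns. Since $M_n\preceq I$, we have $A-M_n\succeq2\eta I$. Writing $u=u_\nu(x)>0$, weak convergence gives
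$$
a\to\frac u\gamma,\qquad b\to\frac1{1-\gamma}\Big(\frac{1+u}x-u\Big).
$$
Insert these limits in (9) and let $\delta\to0$. We obtain
$$
\frac{1+u}x\le u+\frac{(1-\gamma)mu}{m\gamma+u}=\frac{u(m+u)}{m\gamma+u},
$$
which is $x\ge\chi(u)$.

Since $\chi\ge1-\Delta$, it follows that $x_\nu\ge1-\Delta$. Since $\chi$ decreases strictly on $(0,u_*)$, it also follows that $u_\nu(x)\ge u(x)$. ∎

## C Proofs of Theorem 3 and Corollary 1

### C.1 Preliminaries

Let $d^2=sn$, let $U_1$ be the first coordinate of a uniform unit vector in $\mathbb R^p$, and put
$$
\ell(a)=\mathbb Ee^{daU_1-d^2/2},\qquad a\ge0.
$$
This function is increasing and is at least $e^{-d^2/2}$. After averaging over the signal, the density of $w$ given $J=r$ is
$$
q_r(w)=\phi(w)\,\ell(\|P_rw\|). \tag{10}
$$
Define
$$
c(\theta)=\frac s2\Big(\frac1\theta-1\Big)+\frac\gamma2\log\frac{\gamma\theta}{es},\qquad
\varphi(x)=\min_{0<\theta\le s/\gamma}\Big\{\frac{\theta x}2+c(\theta)\Big\}.
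$$
The function $c$ is convex on $(0,s/\gamma]$, tends to infinity at zero, and increases on $[s/\gamma,\infty)$. Also $\Psi(1/\theta)$ increases in $\theta$. So (4) is equivalent to
$$
-\Gamma(s)=\inf\big\{c(\theta)+\tfrac12\Psi(1/\theta):\ 0<\theta\le s/\gamma,\ \theta(1-\Delta)<1\big\}. \tag{11}
$$
The next two lemmas are proved in Appendix D.

**Lemma 1.** *We have $n^{-1}\log\ell(\sqrt{nx})\to\varphi(x)$ uniformly on bounded subsets of $[0,\infty)$, and $\varphi$ is continuous. For each fixed $0<\theta\le s/\gamma$, uniformly in $a\ge0$,*
$$
\ell(a)\le\exp\{\theta a^2/2+nc(\theta)+o(n)\}.
$$

**Lemma 2.** *Under Assumption 1, for the Walsh flips, every $T$ of size $m$ and every $z>1-\Delta$,*
$$
\|M_T\|\le1-\Delta+o_P(1),\qquad-\frac1n\log\det(I-M_T/z)\le\Psi(z)+o_P(1).
$$

Below, $Z\sim\mathcal N(0,I_n)$, expectations are conditional on $X$, and $\tau=n^{-1}\operatorname{tr}$.

### C.2 Proof of Theorem 3

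*Analyzing the Walsh test.* Take $\theta$ as in (11). The equality in (6), together with (7), (10) and Lemma 1, gives
$$
\operatorname{Avg}_X(\psi,s)\le\sum_T\mathbb E\,\ell\big(\sqrt{Z^\top M_TZ}\big)\le e^{nc(\theta)+o(n)}\sum_T\det(I-\theta M_T)^{-1/2},
$$
provided that $\theta\|M_T\|<1$ for all $T$. By Lemma 2, this condition holds with probability tending to one, and the right side is at most $\exp\{n[c(\theta)+\frac12\Psi(1/\theta)+o_P(1)]\}$. Optimizing over $\theta$ shows that the exponent is at least $\Gamma(s)-o_P(1)$.

*Analyzing an arbitrary test.* Let
$$
\Lambda_n=\min_{G_0,\dots,G_L}\frac1n\log\mathbb E\min_{0\le r\le L}\ell(\|P_rZ\|),
$$
where the outer minimum is over signed permutation matrices. Conditioning on the flips and using (6) and (10), every test satisfies $\operatorname{Avg}_X(\psi,s)\ge e^{n\Lambda_n}/(R+1)$. It remains to prove that $\liminf\Lambda_n\ge-\Gamma(s)$ almost surely.

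Fix $B>1$ and a covariance matrix with $I\preceq\Sigma\preceq BI$. For a positive function $F$, a change of measure and Jensen's inequality give
$$
\log\mathbb EF(Z)\ge\mathbb E\log F(\Sigma^{1/2}Z)-\tfrac12\operatorname{tr}(\Sigma-I-\log\Sigma).
$$
The variable $\|P_r\Sigma^{1/2}Z\|^2/n$ has mean $\tau(\Sigma P_r)\le B$ and variance at most $2B^2/n$. Use Chebyshev's inequality, Lemma 1, and the bound $n^{-1}\log\ell\ge-s/2$. Uniformly in $\Sigma$ and the transformations, we get
$$
\frac1n\log\mathbb E\min_r\ell(\|P_rZ\|)\ge\varphi\big(\min_r\tau(\Sigma P_r)\big)-\tfrac12\tau(\Sigma-I-\log\Sigma)-o(1). \tag{12}
$$

Apart from the $o(1)$ term, the right side is the infimum of
$$
c\Big(\sum_r\vartheta_r\Big)+\frac12\sum_r\vartheta_r\,\tau(\Sigma P_r)-\frac12\tau(\Sigma-I-\log\Sigma)
$$
over $\vartheta\in[0,\infty)^m$ with $0<\sum_r\vartheta_r\le s/\gamma$. This expression is continuous, convex in $\vartheta$ and concave in $\Sigma$. The set of admissible $\Sigma$ is compact and convex. By Sion's minimax theorem, we may exchange the maximum over $\Sigma$ with the infimum over $\vartheta$.

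Write $\vartheta=\theta\pi$ with $\pi$ a probability vector, and restrict to $\Sigma$ commuting with $M=\sum_r\pi_rP_r$. This yields
$$
\Lambda_n\ge\inf_{0<\theta\le s/\gamma,\ M\in\mathcal M_n}\big\{c(\theta)+\tau\,h_B(\theta M)\big\}-o(1),
$$
where
$$
h_B(x)=\tfrac12\max_{1\le\sigma\le B}(x\sigma-\sigma+1+\log\sigma).
$$

*Combining the bounds.* The function $h_B$ is continuous and nonnegative on $[0,\infty)$. As $B\to\infty$, it increases to $h(x)=-\frac12\log(1-x)$ for $x<1$, and to $h(x)=\infty$ for $x\ge1$.

The set $\mathcal K$ is closed, being a set of subsequential limits, and hence weakly compact. Put $c(0)=\infty$. Passing to convergent subsequences gives
$$
\liminf_n\Lambda_n\ge\min_{0\le\theta\le s/\gamma,\ \nu\in\mathcal K}\Big\{c(\theta)+\int h_B(\theta\lambda)\,\nu(d\lambda)\Big\}.
$$
The minima of an increasing family of lower semicontinuous functions on a compact set converge to the minimum of their limit. We may therefore replace $h_B$ by $h$.

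Consider a pair $(\theta,\nu)$ for which the resulting expression is finite. Then $z=1/\theta\ge x_\nu$. Theorem 4 gives $z\ge1-\Delta$, and together with Tonelli's theorem it gives
$$
\int h(\lambda/z)\,\nu(d\lambda)=\frac12\int_z^\infty\frac{u_\nu(x)}x\,dx\ge\frac12\Psi(z).
$$
At $z=1-\Delta$ we read $\Psi$ as its limit from the right, which does not change the infimum in (11). Hence $\liminf\Lambda_n\ge-\Gamma(s)$. ∎

### C.3 Proof of Corollary 1

Lemma 2 gives $\Delta_n\ge\Delta-o_P(1)$ for the Walsh flips. The left inequality follows from Theorem 2(a).

For the right inequality, use $\operatorname{Max}_X\ge\operatorname{Avg}_X$ and Theorem 3. We have $\Psi\ge0$ and $\gamma\le1-\Delta\le1$. For $s\ge1$, the function $-sz+\gamma\log z$ decreases on $z\ge1-\Delta$. Thus $2\Gamma(s)\le\Delta s+\gamma\log(es/\gamma)$. ∎

### C.4 Comparison with the $F$-test

The $F$-test accepts when $\|Py\|^2/\|y\|^2\le\gamma_n$, where $\gamma_n\to\gamma$. The ratio $\|PZ\|^2/\|Z\|^2$ is independent of $\|Z\|$ and converges to $\gamma$ in probability. For some $\gamma_n'\to\gamma$, the average error therefore lies between
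$$
(1-\alpha-o(1))\,\mathbb E\ell(\sqrt{\gamma_n'}\,\|Z\|)\quad\text{and}\quad\mathbb E\ell(\sqrt{\gamma_n}\,\|Z\|).
$$
Both halves of Section C.2 apply to these quadratic forms, with $\mathcal K$ replaced by the point mass at $\gamma$. This gives the formula for $\Gamma_F$.

The expression in braces in (4) has derivative $-s+(\gamma+u(z))/z$, which decreases in $z$. This proves Remark (c) after Theorem 3. Fixing $z$ in (4) and using the upper bound of Section C.3 shows that $\Gamma(s)/s\to\Delta/2$. In the same way, $\Gamma_F(s)/s\to(1-\gamma)/2$.

For small $s$, put $c_0=1-L(1-\gamma)/m$. Inverting $\chi$ near zero gives $u(z)=\gamma/z+\gamma c_0/z^2+O(z^{-3})$. The maximizer in (4) is then $z=\gamma/s+1+O(s)$, and substitution gives
$$
\Gamma(s)=\frac{(1-c_0)s^2}{4\gamma}+O(s^3).
$$
For the $F$-test the same expansion holds with $c_0=\gamma$. This proves (5). ∎

## D Supporting Proofs

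### D.1 Proof of Lemma 1

The density of $U_1$ is $e^{o(n)}(1-v^2)^{(p-3)/2}$ on $(-1,1)$. By Laplace's method,
$$
\frac1n\log\ell(\sqrt{nx})\to\max_{0\le v<1}\Big\{\sqrt{sx}\,v+\frac\gamma2\log(1-v^2)-\frac s2\Big\}. \tag{13}
$$
The limit is continuous and the functions are increasing, so the convergence is locally uniform.

For $0<\theta\le s/\gamma$, we have $dav\le\theta a^2/2+d^2v^2/(2\theta)$. Moreover,
$$
\max_{0\le v<1}\Big\{\frac{sv^2}{2\theta}+\frac\gamma2\log(1-v^2)-\frac s2\Big\}=c(\theta),
$$
with the maximum at $1-v^2=\gamma\theta/s$. Laplace's method now gives the uniform bound on $\ell$. It also shows that the limit in (13) is at most $\varphi(x)$.

The maximizer in (13) satisfies $\sqrt{sx}=\gamma v/(1-v^2)$. For $\theta=s(1-v^2)/\gamma$ we then have $\theta\sqrt x=\sqrt s\,v$, so both preceding bounds are equalities at this $v$. The limit thus equals $\varphi(x)$. ∎

### D.2 Proof of Lemma 2

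We use the strong asymptotic freeness of GOE and deterministic matrices (Fan, Sun and Wang, 2021), in the following form.

> Let $W_n$ be a GOE matrix, normalized to have limiting spectrum $[-2,2]$. Let $D_n$ be a tuple of a fixed number of deterministic matrices. Suppose that the normalized trace and the operator norm of every $*$-polynomial in $D_n$ converge to those of a tuple $\mathsf d$ in a $C^*$-probability space with a faithful trace. Then almost surely the same holds for $(W_n,D_n)$ and $(\mathsf w,\mathsf d)$, where $\mathsf w$ is a standard semicircular element free from $\mathsf d$.

The Walsh flips are periodic, so they satisfy the hypothesis. Their limits $\mathsf g_r$ are the Hadamard rows, viewed in $\mathbb C^N$ with the uniform trace $\tau$. They satisfy $\mathsf g_r^2=1$ and $\tau(\mathsf g_r\mathsf g_{r'})=0$ for $r\ne r'$.

*The free limit.* Let $\mathsf q$ be a projection of trace $\gamma$ that is free from the $\mathsf g_r$. The projections $\mathsf g_r\mathsf q\mathsf g_r$ are then free. To see this, let adjacent indices among $r_1,\dots,r_k$ differ. The trace of the product of the centered projections equals
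$$
\tau\big[(\mathsf q-\gamma)(\mathsf g_{r_1}\mathsf g_{r_2})(\mathsf q-\gamma)\cdots(\mathsf q-\gamma)(\mathsf g_{r_k}\mathsf g_{r_1})\big].
$$
Every factor is centered, except that the last may be the identity. The trace vanishes by freeness.

Let $\nu$ be the law of the average of $m$ of these projections. For large $x$, put $u=u_\nu(x)$ and $g=\int(x-\lambda)^{-1}\nu(d\lambda)=(1+u)/x$. Additivity of the $R$-transform (Nica and Speicher, 2006) shows that the Cauchy transform of $\mathsf q$ equals $g/m$ at the point $k=x+(m-1)/g=(m+u)/g$. That is,
$$
\frac gm=\frac\gamma{k-1}+\frac{1-\gamma}k.
$$
Multiplying by $k$ gives $u/m=\gamma/(k-1)$. Hence $g=u(m+u)/(m\gamma+u)$ and $x=\chi(u)$.

Thus $u_\nu(x)=u(x)$ for large $x$. The function $u(x)$ is analytic near every $x>1-\Delta$. The moment series of $\nu$ has nonnegative coefficients, so Pringsheim's theorem makes $x_\nu$ a singular point of it. It follows that $x_\nu\le1-\Delta$ and that $u_\nu=u$ on $(1-\Delta,\infty)$. In particular,
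$$
-\int\log(1-\lambda/z)\,\nu(d\lambda)=\Psi(z),\qquad z>1-\Delta.
$$

*Returning to the design.* The matrix $P$ has the law of the projection onto the top $p$ eigenvectors of $W_n$. Fix $\gamma'\in(\gamma,1)$ close to $\gamma$. Let $\mathsf q'$ be the spectral projection of $\mathsf w$ onto the upper part of its spectrum of mass $\gamma'$, taken in the generated von Neumann algebra.

By the semicircle law, there is a continuous $f:\mathbb R\to[0,1]$ such that $f(\mathsf w)\preceq\mathsf q'$ and, with probability tending to one, $P\preceq f(W_n)$. On that event,
$$
M_T\preceq\frac1m\sum_{r\in T}G_rf(W_n)G_r.
$$
Approximate $f$ uniformly by polynomials and apply the quoted theorem. The norm and spectral distribution of the right side converge to those of
$$
\frac1m\sum_{r\in T}\mathsf g_rf(\mathsf w)\mathsf g_r\preceq\frac1m\sum_{r\in T}\mathsf g_r\mathsf q'\mathsf g_r.
$$
The norm and the map $M\mapsto-\tau\log(I-M/z)$ are increasing on positive operators of norm less than $z$. This proves both bounds of the lemma with $\gamma'$ in place of $\gamma$. Finally, $\Delta$ and $\Psi(z)$ are continuous in $\gamma$, so we may let $\gamma'\downarrow\gamma$. ∎
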